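# A Logarithmic Lower Bound for All Unrestricted Task Systems, Symmetric or Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that on every task system with $k$ states, positive switching costs, and unrestricted tasks, every randomized online algorithm has competitiveness $\Omega(\log k)$ against an oblivious adversary. The switching costs need not be symmetric, and the implied constant is absolute. The order of growth is best possible, since it is attained on the uniform space. This bound was previously known when the switching costs form a metric. We also show that for $k\ge 2$ the least deterministic competitiveness of such a system is exactly $k+1$, compared with $2k-1$ on every metric space.

Keywords: *Online Algorithms; Randomized Algorithms; Task Systems; Lower Bounds.*

## 1 The Carousel Problem and Other Preliminaries

We start with a variation on the ice cream problem discussed by Bein, Larmore, and Noga [3]. A vendor keeps $k$ flavors on a carousel which turns in only one direction, at a cost of 1 per step. The state of the machine is the flavor under the nozzle. The cost of filling an order may depend on the state in any way, and the vendor may turn the carousel after hearing the order. Table 1 gives the switching costs for vanilla, strawberry, and chocolate.

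| from \ to | $V$ | $S$ | $C$ |
|---|---|---|---|
| $V$ | 0 | 1 | 2 |
| $S$ | 2 | 0 | 1 |
| $C$ | 1 | 2 | 0 |

**Table 1. Switching costs of the carousel with three flavors**

The carousel is a *task system* in the original sense of Borodin, Linial, and Saks [5]. Such a system has a set $M$ of $k$ states and finite switching costs $d(x,y)$. These satisfy the triangle inequality, vanish for $x=y$, and are positive otherwise. The system is *metrical* if $d$ is symmetric. For $X\subseteq M$ we write $\operatorname{diam}X=\max_{x,y\in X}d(x,y)$.

A task is a function $\tau:M\to[0,\infty)$. Throughout this paper tasks are *unrestricted*, meaning that every such function may be requested. An algorithm in state $x$ sees $\tau$, chooses a state $y$, and pays $d(x,y)+\tau(y)$. A randomized online algorithm is *$C$-competitive* if there is a constant $K$ such that its expected cost on every fixed task sequence is at most $C\cdot\mathrm{OPT}+K$, where $\mathrm{OPT}$ is the least offline cost.

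It is convenient to let a task be infinite on some, but not all, states. This does not strengthen the adversary. Indeed, replace each $\infty$ by $\min\tau+2\operatorname{diam}M$, which cannot increase $\mathrm{OPT}$. Whenever an algorithm serves the modified task at an affected state, a detour to a cheapest state serves the original task at no greater cost.

Every metrical task system has deterministic competitiveness exactly $2k-1$ [5]. The carousel is easier, as the following algorithm shows.

- Let each task $\tau$ last one unit of time, during which cost accrues in state $x$ at rate $\tau(x)$.
- Keep a pointer, and advance it one step whenever it has accrued cost $k$ since its last step.
- Serve $\tau$ in the cheapest state that the pointer occupied during that unit of time.

If the pointer makes $a$ steps, the algorithm pays at most $(k+1)a+k$. Compare it with an offline schedule that makes $b$ steps, and let the *lead* be the difference of the two step counts so far. The lead cannot increase while the pointer waits. When the lead first reaches $jk+1$, for an integer $j\ge0$, it has therefore been $jk$ during the whole preceding wait, and the schedule has paid $k$ for that wait. Thus the schedule pays at least $b+(a-b)=a$, and the algorithm is $(k+1)$-competitive.

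We ask how easy a task system can be for randomized algorithms. On the uniform space the competitiveness is at least $H_k=\sum_{i=1}^k 1/i$ [5]. Irani and Seiden [8] achieve $H_k+O(\sqrt{\log k})$, and the Wedge Algorithm of [3] achieves $\frac32H_k-\frac1{2k}$. A long line of work, completed by Bubeck, Coester, and Rabani [6], shows that no metric space allows a smaller order of growth. Table 2 lists these results. We know of no earlier randomized lower bound that grows with $k$ and covers all task systems.

| Lower bound | Valid for | Source |
|---|---|---|
| $H_k$ | the uniform space | [5] |
| $\Omega(\log\log k)$ | every metric | [10] |
| $\Omega(\sqrt{\log k/\log\log k})$ | every metric | [4] |
| $\Omega(\log k/\log\log k)$ | every metric | [1, 2] |
| $\Omega(\log k)$ | every metric | [6] |
| $\Omega(\log k)$ | **all positive switching costs** | this paper |

**Table 2. Randomized lower bounds for $k$ states and unrestricted tasks**

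The carousel shows two reasons why the metric results do not carry over. First, their proofs pass to a large subset that resembles a simple metric space. Any $m\ge2$ states of the carousel can be toured in cyclic order at cost $k$, whereas the reverse tour costs $(m-1)k$. So no large subset resembles any metric space. Second, the bound of [6] holds even when all tasks take only the values $0$ and $\infty$. On the carousel such tasks admit a 1-competitive algorithm: turn only as far as necessary. By induction, this algorithm never gets ahead of any schedule of finite cost.

In the next section we prove the $\Omega(\log k)$ bound in general. In place of balls we use *intervals*, which are sets of states lying on short routes from one given state to another. The adversary plays in an interval for a limited time and then moves on to another, without having to return. By induction, each interval carries a hard sequence whose ratio falls a little short of our target. If these sequences are short, the shortfall is small, and we present them in succession. If they are long, we interleave them at random, and the fluctuations make up the shortfall. The only obstruction is a large set whose diameter is small in both directions. We handle such sets by a second induction.

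Random interleaving, with the offline player following the least requested part, comes from [4, 1, 6]. The second induction follows the outline of Bartal, Bollobás, and Mendel [1]. The new ingredient is the treatment of intervals, in Lemmas 2, 7, and 8.

We need one result from metric Ramsey theory. It follows from the work of Bartal, Linial, Mendel, and Naor [2], and is stated in Section 1.1 of [1] with a general parameter in place of 64.

**Ramsey Theorem** *There is an absolute constant $\gamma>0$ with the following property. Every metric space $(M,D)$ with $k$ points has a subset $M'$ of at least $k^\gamma$ points which are the leaves of a rooted tree with non-negative labels, such that:*

- *each label is at most $1/64$ of the label of its parent;*
- *if the least common ancestor of distinct $x,y\in M'$ has label $\Delta$, then $\Delta\le D(x,y)\le3\Delta$.*

## 2 The Script Adversary

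Fix a task system $(M,d)$ and put $\Lambda=2^{14}$. A *scale* is a number $8^j$ with $j\in\mathbb Z$. The letter $R$ always denotes a scale, and $R'=R/8$. The constants $c_0,c_1,c_2,c_3,c$ are positive and absolute.

We group tasks into *blocks*, which are finite nonempty task sequences. The last task of a block is called a *mark*. A *visitor* is a randomized online algorithm which sees each task, is told whether it is a mark, and then does one of the following:

- It skips the task at no cost, ending its current visit if there is one.
- It starts a new *visit* in any state and pays the service cost there, with no movement cost.
- If it served the previous task, it may continue that visit, paying for movement and service as usual.

We write $\mathrm{cost}$ for its total payment, $v$ for its number of visits, and $a$ for the number of marks it serves.

An *$(R,r)$-script in $X$*, where $r>0$ and $X\subseteq M$, is a random sequence of blocks together with a random offline schedule for them. The number of blocks, called the *length*, is fixed and may be infinite. Each finite prefix takes finitely many values. All tasks are infinite outside $X$. The schedule starts and remains in $X$, and each of its moves is charged to the task that follows the move. We require two conditions.

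- **(S1)** On every finite prefix, every visitor satisfies $E[\mathrm{cost}+2Rv]\ge R\,E[a]$.
- **(S2)** On any fixed run of $w$ consecutive blocks, the schedule has expected cost at most $(w/r+\Lambda)R$.

A script of finite length $m$ is *profitable* if its schedule has total expected cost at most $(m/r-\Lambda)R$. The charge $2R$ per visit is a variant of the escape price of [6].

Every single state carries an infinite $(R,1)$-script, in which each block is one task of cost $R$ at that state. An $(R,\rho)$-script is also an $(R,r)$-script for $r\le\rho$. If it is infinite and $r<\rho$, then a sufficiently long prefix is a profitable $(R,r)$-script.

**Lemma 1** *If there is an infinite $(R,r)$-script, then no randomized online algorithm is $C$-competitive for $C<r$.*

*Proof:* On the first $m$ blocks, an online algorithm defines a visitor with $v=1$ and $a=m$. Its expected cost is thus at least $(m-2)R$. On the other hand, $E[\mathrm{OPT}]\le(m/r+\Lambda)R+\operatorname{diam}M$. Let $m\to\infty$. $\square$

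We combine scripts in two ways. The first is to present them in succession.

**Lemma 2** *Let $r\ge1$ and $r/2\le r'\le r$. Let $X_1,X_2,\dots$ be a sequence of either 32 or infinitely many sets, with $d(x,y)\le\Lambda R'/4$ for all $x\in X_i$ and $y\in X_{i+1}$. Suppose that each $X_i$ has a profitable $(R',r')$-script whose length $m_i$ satisfies*
$$m_i\left(\frac1{r'}-\frac1r\right)\le\frac\Lambda4 .$$
*Then $\bigcup X_i$ has an $(R,r)$-script, which is profitable in the first case and infinite in the second.*

*Proof:* Present the scripts independently, one after another. The schedule follows each of their schedules in turn, and each connecting move is charged to the later script. Call the given blocks *small*. Since costs are non-negative, profitability gives $m_i\ge\Lambda r'\ge10$. Divide the $i$-th script into $q_i=\lfloor(m_i-2)/8\rfloor$ new blocks. Each consists of 8 small blocks, except the last, which has between 10 and 17.

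We first check (S1). Consider a visit that serves $p$ new marks and passes $\lambda$ times from one script to the next. It splits into $\lambda+1$ visits to the given scripts. It contains at least $p-1$ whole new blocks, and at least $\lambda-1$ of these are last in their scripts. The number of small marks it serves is therefore at least
$$8(p-1)+2(\lambda-1)=8p+2(\lambda+1)-12 .$$
Let $a'$ and $v'$ be the total numbers of small marks served and of split visits. Then $a'\ge8a+2v'-12v$. Summing (S1) over the given scripts yields
$$E[\mathrm{cost}]\ge R'E[a'-2v']\ge R\,E[a]-\tfrac32R\,E[v].$$

We now check (S2). A run of $w$ new blocks inside one script has at most $8w+9$ small blocks. Including a possible connecting move, its expected cost is at most
$$\left(\frac{8w+9}r+\frac\Lambda4+\Lambda+\frac\Lambda4\right)R'\le\frac{wR}r+2\Lambda R'.$$
For the whole $i$-th script, profitability replaces the term $+\Lambda$ by $-\Lambda$, which gives the bound $q_iR/r-\Lambda R'/4$. Any run consists of whole scripts and at most two partial ones, so (S2) holds. Finally, 32 whole scripts save $8\Lambda R'=\Lambda R$. $\square$

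The second way is to interleave scripts. Disjoint nonempty sets $X_1,\dots,X_N$ are *$R$-separated* if one of the following holds:

- every move from one of the sets to another costs at least $R$; or
- $N=2$, and in at least one of the two directions every move between the sets costs at least $R$.

Given independent scripts of scale $R'$ in these sets, their *shuffle* proceeds in *rounds*. Each round picks $j\in\{1,\dots,N\}$ uniformly and independently. It presents the next block of script $j$, with each task changed to be 0 on $\bigcup_{i\ne j}X_i$. If script $j$ has run out, the round instead presents one task, which is 0 on that union and infinite elsewhere. A block of the shuffle consists of $8N$ rounds. We allow $N=1$ when the given script is infinite.

**Lemma 3** *The shuffle of scripts of scale $R'$ in $R$-separated sets satisfies (S1) at scale $R$.*

*Proof:* Fix a finite prefix and a visitor of finite expected cost. Cut its visits into *stays*, the maximal parts spent in a single $X_j$, and let $f$ be the number of stays. Write $\mathrm{cost}=\mathrm{cost}_{\rm in}+\mathrm{cost}_{\rm cross}$, where the second term pays for moves between sets. By separation, a visit with $b$ crossings of cost at least $R$ has at most $2b+2$ stays. Hence
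$$3R'f\le Rf/2\le Rv+\mathrm{cost}_{\rm cross}.\tag{1}$$

The stays in $X_j$ define a visitor for script $j$. It generates the choices of the rounds and the other scripts with its own coins. It serves those tasks of script $j$ that fall within a stay in $X_j$, using a new visit for each stay. Let $a'$ be the total number of marks served by these $N$ visitors. By the triangle inequality and (S1),
$$E[\mathrm{cost}_{\rm in}+2R'f]\ge R'E[a'].\tag{2}$$

Call a round *exposed* if the original visitor served the task just before it. Call it *direct* if, in addition, it picks the set in which that task was served. A visit serving $p$ marks of the shuffle accounts for at least $8N(p-1)$ exposed rounds. Given the past, an exposed round is direct with probability $1/N$. So the expected number of direct rounds is at least $8E[a-v]$.

In a direct round, either the current stay lasts through the final task of the round and contributes a mark to $a'$, or the stay ends before that task. The latter must happen if the chosen script has run out. There are thus at most $a'+f$ direct rounds. With (2), this gives
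$$E[\mathrm{cost}_{\rm in}+3R'f]\ge R\,E[a-v].$$
Now apply (1). $\square$

Taking $N=1$ and keeping the schedule, we see that an infinite $(R',r)$-script gives an infinite $(R,r)$-script. We call this *coarsening*.

To find good schedules for a shuffle we use the following standard estimates; compare [1].

**Lemma 4** *Let $N\ge2$ and $\mu\ge1$ be integers, and let $Z_j$ be the number of times $j$ is picked in $\mu N$ rounds.*

- (a) *For each integer $0\le h\le\mu$, we have $\Pr[Z_j\le\mu-h]\ge\frac14e^{-4h^2/\mu}$.*
- (b) *If $\mu\ge\ln N$, then $E[\min_jZ_j]\le\mu-c_0\sqrt{\mu\ln N}$.*
- (c) *If $\mu\le\frac14\ln N$, then $E[\min_jZ_j]\le1$.*

*Proof:* Part (a): Let $P$ be the law of $Z_j$, and let $Q$ be the binomial law with $\mu N$ trials and mean $\mu-h$. An integer mean of a binomial law is a median [9], so the event $F=\{Z_j\le\mu-h\}$ has $Q(F)\ge\frac12$. Bounding the relative entropy of each trial by its $\chi^2$-divergence gives $D(Q\|P)\le2h^2/\mu$. The claim follows from the data processing inequality, in the form
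$$D(Q\|P)\ge Q(F)\ln(1/P(F))-\ln2 .$$

Part (b): The $Z_j$ are negatively associated [7], so $\Pr[\min_jZ_j>y]\le\prod_j\Pr[Z_j>y]$. Take $h=\lceil\frac14\sqrt{\mu\ln N}\rceil\le\mu$. Then $4h^2/\mu\le\frac12\ln N+8$, and the probability in (a) is at least $e^{-10}/\sqrt N$. Hence $\min_jZ_j\le\mu-h$ with probability at least $e^{-11}$. Since $\min_jZ_j\le\mu$ always, $c_0=e^{-11}/4$ will do.

Part (c): We have $\Pr[Z_j=0]\ge4^{-\mu}\ge1/\sqrt N$. By negative association, $E[\min_jZ_j]\le\mu e^{-\sqrt N}\le1$. $\square$

**Lemma 5** *There are constants $c_1<1$ and $c_2\le c_1/2$ with the following property. Let $X_1,\dots,X_N$ be $R$-separated, with $N\ge2$, and let $r\ge1$. Their union has a profitable $(R,r)$-script if either*

- (a) *$r\le c_1\ln N$; or*
- (b) *$r>c_1\ln N$ and, for $r'=r-c_2\ln N$, each $X_j$ has an $(R',r')$-script whose length $m_j$ satisfies $m_j(1/r'-1/r)\ge\Lambda/4$.*

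*Proof:* Suppose that $\mu$ is a positive multiple of 8, and that each set has an $(R',r')$-script of length at least $\mu$. Take the first $\mu N$ rounds of the shuffle, which form $\mu/8$ blocks. Lemma 3 gives (S1).

Let $J$ be the least index minimizing $Z_j$. The schedule follows that of script $J$, and waits at no cost during the other rounds. Script $J$ is long enough, since $Z_J\le\mu$. The index $J$ does not depend on the order of the rounds. So in any $w$ blocks, the expected number of rounds that pick $J$ is $(8w/\mu)E[Z_J]$. The given scripts are independent of the choices. Hence these blocks have expected cost at most
$$\left(\frac{8w}\mu\cdot\frac{E[Z_J]}{r'}+\Lambda\right)R'.$$
Both (S2) and profitability follow if
$$E[Z_J]/r'\le\mu/r-9\Lambda.\tag{3}$$

Part (a): Put $c_1=1/(96\Lambda)$. Use single-state scripts, with $r'=1$, and let $\mu=8\lceil2\Lambda r\rceil$. Then $16\Lambda r\le\mu\le\frac14\ln N$, and Lemma 4(c) gives (3).

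Part (b): Choose $c_2\le c_1^2$ so small that $c_0\sqrt{\Lambda/(8c_2)}\ge10\Lambda$. Then $r'\ge r/2$, and every script has length at least
$$L=\frac{\Lambda}{4(1/r'-1/r)}=\frac{\Lambda rr'}{4c_2\ln N}\ge2^{11}\ln N .$$
Let $\mu$ be the largest multiple of 8 not exceeding $L$. Then $\mu\ge L/2\ge\ln N$, and $\mu\ln N\ge r'^2\Lambda/(8c_2)$. Lemma 4(b) gives
$$\frac{E[Z_J]}{r'}\le\frac\mu{r'}-10\Lambda\le\frac\mu r+\frac\Lambda4-10\Lambda ,$$
which implies (3). $\square$

We also need to shuffle two scripts of unequal ratios. The next lemma is a version of the two-state unfair bound of [4, 11].

**Lemma 6** *Let $X_1,X_2$ be $R$-separated, with $\operatorname{diam}(X_1\cup X_2)\le64R$. Suppose that $X_j$ has an infinite $(R',r_j)$-script, where $r_1\ge r_2\ge1$. Then $X_1\cup X_2$ has an infinite $(R,r)$-script with*
$$r=r_1+\tfrac1{16}e^{-256\Lambda(r_1-r_2+1)}.$$

*Proof:* We use the shuffle, so only (S2) needs proof. Put
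$$g=r_1-r_2+1,\qquad \mu=8\lceil\Lambda r_1^2/g\rceil,\qquad h=\lceil\mu g/r_1\rceil .$$
Since $1\le g\le r_1$, we have $8\Lambda\le\mu g/r_1^2\le16\Lambda$, as well as $h\le\mu$ and $4h^2/\mu\le256\Lambda g$.

Divide the rounds into *windows* of $2\mu$ rounds. A window with counts $Z_1,Z_2$ is *lucky* if $Z_2\le\mu-h$. By Lemma 4(a), this has probability $p\ge\frac14e^{-256\Lambda g}$. The schedule follows script 2 in lucky windows and script 1 in all others.

Give a round the *nominal cost* $R'/r_j$ if it picks the script $j$ being followed, and 0 otherwise. In a lucky window $Z_1\ge\mu+h$ and $Z_2\le\mu r_2/r_1$, so
$$Z_1/r_1-Z_2/r_2\ge h/r_1\ge8\Lambda .$$
The expected nominal cost of a window is therefore at most $(\mu/r_1-8\Lambda p)R'$. By symmetry, it is spread evenly over the rounds of the window.

Consider a run of $w$ blocks, that is, $16w$ rounds. Condition on the choices, and apply (S2) to each maximal stretch in which one script is followed. The expected cost exceeds the nominal cost by at most $\Lambda R'$, plus $64R+\Lambda R'\le2\Lambda R'$ for each change of script. At most $8w/\mu+1$ windows begin in the run, and each begins with a change with probability at most $2p$. Thus the expected cost of the run is at most
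$$\frac{8w}\mu\left(\frac\mu{r_1}-4\Lambda p\right)R'+5\Lambda R'
\le wR\left(\frac1{r_1}-\frac p{4r_1^2}\right)+\Lambda R
\le\frac{wR}{r_1+p/4}+\Lambda R .$$
Since $r\le r_1+p/4$, this proves (S2). $\square$

We now turn to the geometry. For $b>0$ and a nonempty set $X$, let $\deg_b(X)$ be the largest size of any of the sets
$$\{y\in X:d(x,y)\le b\},\qquad\{y\in X:d(y,x)\le b\}\qquad(x\in X).$$
For $y,z\in X$, define the *interval*
$$I(y,z)=\{x\in X:\ d(y,x)\le b,\ d(x,z)\le b\}.$$
A *$b$-chain in $X$ of width $\omega>0$* consists of states $y_0,\dots,y_{65}\in X$ and sets $I_i\subseteq I(y_{i-1},y_i)$, for $1\le i\le65$, each with exactly $\lceil\omega\rceil$ elements. We call these sets its *members*. They may overlap. Any move from one member to the next costs at most $2b$. By trimming the members, we can lower the width as we please.

**Lemma 7** *For every nonempty $X$ and all $b,q>0$, at least one of the following holds.*

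- (a) *$X$ has a $b$-chain of width $|X|/(8q^2)$.*
- (b) *Some $Y\subseteq X$ has $|Y|\ge|X|/520$ and $\deg_b(Y)\le|X|/q$.*

*Proof:* Let $\omega=|X|/(8q^2)$. Draw an arc from $y$ to $z$, possibly a loop, whenever $|I(y,z)|\ge\omega$. A walk with 65 arcs gives (a). If there is none, classify each state by the length of the longest walk ending there. There are at most 65 classes, and no class contains an arc. Let $W$ be a largest class.

For $x\in W$, let $i(x)$ and $o(x)$ count the $y\in W$ with $d(y,x)\le b$ and with $d(x,y)\le b$, respectively. Then
$$\sum_{x\in W}i(x)\,o(x)=\sum_{y,z\in W}|I(y,z)\cap W|\le|W|^2\omega .$$
So at least half the states of $W$ have $i(x)o(x)\le2|W|\omega\le(|X|/(2q))^2$. By symmetry, we may assume that $o(x)\le|X|/(2q)$ on a set $W'\subseteq W$ of at least $|W|/4$ states. Inside $W'$ the average in-degree equals the average out-degree. Hence at least half the states of $W'$ have in-degree at most $|X|/q$ within $W'$. These states form $Y$. $\square$

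The main induction uses the potential
$$\Phi_R(X)=\frac{|X|^2}{\deg_{2R}(X)}\ \ge\ |X| ,$$
which rewards a set both for being large and for having few cheap moves. Put $s_0=2^{72}$, $s_1=s_0^{16}$, and $c_3=c_2/1152$.

**Lemma 8** *Let $U\subseteq M$, let $R_0$ be a scale, and let $\beta$ be real. Assume:*

> (H) *For every scale $R\le R_0$, each nonempty $Q\subseteq U$ with $\operatorname{diam}Q\le64R$ has an infinite $(R,\rho)$-script for some $\rho\ge\beta+c_3\ln|Q|$.*

*Then each nonempty $X\subseteq U$ has a profitable $(R,r)$-script whenever $R\le R_0$ and*
$$0<r\le\beta+c_3\ln\bigl(\Phi_R(X)/s_1\bigr).$$

*Proof:* We use induction on $n=|X|$, for all $R$ and $r$ at once. If $r<1$, a long prefix of a single-state script suffices. If $n=1$, then $r<\beta$, and a long prefix of the script given by (H) suffices. So let $r\ge1$ and $n\ge2$.

Put $s=n/\deg_{2R}(X)$, so that $\Phi_R(X)=ns$. By induction, we may assume that
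$$\Phi_R(Y)\le ns\quad\text{for all nonempty }Y\subseteq X.\tag{4}$$
Let $t=\max(s,s_0)$. Let $N=\lceil s/4\rceil$ if $s\ge s_0$, and $N=2$ otherwise. In both cases $\ln t\le72\ln N$, and hence
$$16c_3\ln t\le c_2\ln N.\tag{5}$$

Suppose first that $r\le c_1\ln N$. Since $r\ge1$, this forces $s\ge s_0$. Repeatedly pick a state of $X$ and delete all states within $2R$ of it in either direction. Each step deletes at most $2n/s$ states, so we obtain $N$ singletons that are $R$-separated. Lemma 5(a) then applies.

From now on assume that $r>c_1\ln N$, and put $r'=r-c_2\ln N\ge r/2$.

*Case 1: some $Y\subseteq X$ has $|Y|\ge n/1040$ and $\deg_{R/4}(Y)\le n/t^7$.*

Apply Lemma 7 to $Y$, with $b=2R$ and $q=2^{29}s$. Alternative (b) would give a set whose potential $\Phi_R$ is at least $|Y|q/520^2>ns$, contrary to (4). Thus (a) holds. Since $|Y|/(8q^2)\ge n/(2^{72}s^2)\ge n/t^3$, the set $Y$ has a $2R$-chain of width $n/t^3$.

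Each member $I$ has fewer than $n$ states, and
$$\Phi_{R'}(I)=\frac{|I|^2}{\deg_{R/4}(I)}\ge\frac{n^2/t^6}{n/t^7}\ge ns .$$
By induction, each member has a profitable $(R',r)$-script. Moves from one member to the next cost at most $4R\le\Lambda R'/4$. Apply Lemma 2 to the first 32 members, with both ratios equal to $r$.

*Case 2: there is no such $Y$.*

Apply Lemma 7, with $b=R/4$ and $q=t^7$, to any $W\subseteq X$ with $|W|\ge n/2$. Alternative (b) would put us in Case 1. So every such $W$ has an $(R/4)$-chain of width $n/t^{15}$.

Each member $I$ of such a chain has fewer than $n$ states, and $\Phi_{R'}(I)\ge|I|\ge ns/t^{16}$. By (5) and induction, it has a profitable $(R',r')$-script. Call the member *long* if the length $m$ of this script satisfies $m(1/r'-1/r)>\Lambda/4$. If some chain has 32 consecutive members none of which is long, then Lemma 2 finishes the proof. We may therefore assume that any 32 consecutive members include a long one.

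*Case 2a: $s\ge s_0$.* Start with $W=X$. Take a chain in $W$ and a long member $I\subseteq I(y,z)$. Delete from $W$ every $x'$ with $d(y,x')\le2R$ or $d(x',z)\le2R$. This deletes at most $2n/s$ states, including all of $I$. For $x\in I$ and any remaining $x'$,
$$d(x,x')\ge d(y,x')-d(y,x)>R,\qquad d(x',x)\ge d(x',z)-d(x,z)>R .$$
Since $N-1<s/4$, at least $n/2$ states remain before each of the first $N$ repetitions. We obtain $N$ long members that are $R$-separated, and Lemma 5(b) applies.

*Case 2b: $s<s_0$.* Take one chain in $X$, and long members $I_i$ and $I_j$ with $i\le32$ and $j\ge34$. If every move from $I_j$ to $I_i$ costs at least $R$, then these two sets are disjoint and $R$-separated. Lemma 5(b) applies with $N=2$.

Otherwise $d(x',x)<R$ for some $x'\in I_j$ and $x\in I_i$. From any state of $I_{33}$ we can follow the chain to $x'$, move to $x$, and follow the chain to any other state of $I_{33}$. Hence
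$$\operatorname{diam}I_{33}\le16R+R+16R\le64R .$$
Also $|I_{33}|\ge n/s_0^{15}>ns/s_1$. By (H), the set $I_{33}$ has an infinite $(R,\rho)$-script with $\rho>r$. A long prefix of it is a profitable $(R,r)$-script. $\square$

It remains to supply hypothesis (H). The function $D(x,y)=\max\{d(x,y),d(y,x)\}$ is a metric. Let $M'$ be the subset given by the Ramsey Theorem for this metric.

**Lemma 9** *There is a constant $c>0$ such that every nonempty $X\subseteq M'$ has an infinite $(R,\,1+c\ln|X|)$-script for every scale $R\ge(\operatorname{diam}X)/64$.*

*Proof:* Put $\ell_0=s_1^2$ and
$$c=\min\left\{\frac{c_3}4,\ \frac1{512\Lambda},\ \frac{e^{-256\Lambda}}{32\ell_0}\right\}.$$
We use induction on $n=|X|$. The case $n=1$ is the single-state script. Let $n\ge2$. By coarsening, we may assume that $R$ is the least admissible scale.

Let $\Delta$ be the label of the least common ancestor of $X$. Then $\Delta\le\operatorname{diam}X\le3\Delta$, and so $\Delta/64\le R<3\Delta/8$. The children of that ancestor divide $X$ into at least two nonempty parts $X_1,X_2,\dots$, of sizes $n_1\ge n_2\ge\cdots$. Each part has diameter at most $3\Delta/64\le64R'$. As in [1], we use either many parts or only the two largest.

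*Case 1: $\ell^2n_\ell\ge n$ for some $\ell\ge\ell_0$.*

Form $U$ by taking $n_\ell$ states from each of the first $\ell$ parts. Put $R_0=R/64$ and $\beta=1-(c_3-c)\ln n_\ell$. A set $Q\subseteq U$ of diameter at most $64R_0<\Delta$ lies in one part. Hence $|Q|\le n_\ell<n$ and
$$1+c\ln|Q|\ge\beta+c_3\ln|Q| .$$
So the induction hypothesis gives (H). Moreover, $\Phi_{R_0}(U)\ge\ell n_\ell$ and $\ell/s_1\ge\sqrt\ell$, whence
$$\beta+c_3\ln\frac{\Phi_{R_0}(U)}{s_1}\ge1+c\ln n_\ell+\frac{c_3}2\ln\ell\ge1+c\ln(\ell^2n_\ell)\ge1+c\ln n .$$
By Lemma 8, the set $U$ has a profitable $(R_0,1+c\ln n)$-script.

Since $\operatorname{diam}U\le64R=\Lambda R_0/4$, Lemma 2 joins infinitely many copies into an infinite script of scale $8R_0$ with the same ratio. One coarsening brings the scale to $R$.

*Case 2: $n_\ell<n/\ell^2$ for all $\ell\ge\ell_0$.*

Then $n\le\ell_0n_1+n/2$, so $n\le2\ell_0n_1$. Also,
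$$n-n_1\le\ell_0n_2+\int_0^\infty\min\{n_2,\,n/y^2\}\,dy=\ell_0n_2+2\sqrt{nn_2}.$$
It follows that
$$\ln\frac n{n_1}\le\frac{n-n_1}{n_1}\le2\ell_0\sqrt{n_2/n_1}.\tag{6}$$

Take one state from each of $X_1$ and $X_2$. One of the two moves between them costs at least $\Delta$. By the triangle inequality, every move between the two parts in that direction costs at least $\Delta-6\Delta/64>R$. So the parts are $R$-separated.

By induction, $X_j$ has an infinite $(R',r_j)$-script with $r_j=1+c\ln n_j$. Lemma 6 gives an infinite script of scale $R$ whose ratio is
$$r_1+\tfrac1{16}e^{-256\Lambda}(n_2/n_1)^{256\Lambda c}\ \ge\ r_1+2c\ell_0\sqrt{n_2/n_1}.$$
By (6), this is at least $1+c\ln n$. $\square$

**Theorem 1** *There is an absolute constant $c_*>0$ such that, on every task system with $k$ states and unrestricted tasks, symmetric or not, every randomized online algorithm has competitiveness at least $1+c_*\ln k$.*

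*Proof:* Apply Lemma 9 to $X=M'$, and then apply Lemma 1. Since $|M'|\ge k^\gamma$, we may take $c_*=c\gamma$. $\square$

Together with the algorithms for the uniform space [3, 5, 8], this shows that the least randomized competitiveness of an unrestricted task system with $k$ states is $\Theta(\log k)$.

## 3 Further Refinements

Theorem 1 does not depend on the triangle inequality either. Suppose that we have arbitrary positive, finite switching costs, with one transition allowed per task. Let $d$ be the corresponding shortest-path distance. Inserting $k$ zero tasks before each task lets the offline player realize $d$, while the online player always pays at least $d$. So the lower bound for $d$ applies.

The proof also covers the *unfair* problem [4, 11]. After rescaling the tasks, this is the problem in which the offline player pays only $1/u$ times its service cost.

**Theorem 2** *For every $u\ge1$ and every task system with $k$ states and unrestricted tasks, every randomized algorithm for the unfair problem has competitiveness at least $u+c_*\ln k$.*

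*Proof:* Discount the service cost of the schedule in the definition of a script. The single-state script becomes an $(R,u)$-script. Lemmas 1–8 are unchanged, since their schedules only follow other schedules, move, or wait at no cost. In Lemma 9, replace the additive 1 by $u$, both in the ratios and in $\beta$. $\square$

For deterministic algorithms, the carousel is an easiest system.

**Theorem 3** *For $k\ge2$, the least deterministic competitiveness of a task system with $k$ states and unrestricted tasks is exactly $k+1$.*

*Proof:* Section 1 gives the upper bound. For the lower bound, take any system, let $\delta$ be its least positive switching cost, and fix $0<\epsilon<\delta$. As in [5], let each of $m$ tasks charge $\epsilon$ at the current state of the algorithm and 0 elsewhere. If the total movement cost of the algorithm is $T$, it moves at most $T/\delta$ times. It therefore pays at least
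$$m\epsilon+(1-\epsilon/\delta)T .$$

Staying at the least charged state shows that $\mathrm{OPT}\le m\epsilon/k+\operatorname{diam}M$. An offline player can also avoid all service cost by always occupying the state to which the algorithm will move next, and any other state after the last move. This shows that $\mathrm{OPT}\le T+\operatorname{diam}M$.

The algorithm thus pays at least $(k+1-\epsilon/\delta)(\mathrm{OPT}-\operatorname{diam}M)$, and its cost is unbounded as $m$ grows. Let $m\to\infty$ and then $\epsilon\to0$. $\square$

Our constant $c_*$ is extremely small, so Theorem 1 is informative only for large $k$. We have determined the order of growth of the least randomized competitiveness, but not its leading constant. Theorem 3 shows that asymmetry can save a deterministic algorithm a factor of almost 2. We do not know whether, for randomized algorithms, some asymmetric system is easier than every metrical system with the same number of states.
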